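# POSITIVE AND UNLABELED LEARNING FROM ORDERED POSTERIOR PROBABILITIES: SMALL-LOSS RATES BEYOND CLASS-BALANCED WEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posterior-based Positive and Unlabeled (PU) learning trains a classifier from $m$ subsets with sizes $n_i$ and class posteriors $\pi_i$. The postPU method tolerates inaccurate posteriors and has an estimation error bound of inverse square root order. However, this bound does not improve when the model contains an accurate classifier, and it is wasteful when one class is rare. In this paper, we determine the minimax excess balanced risk, up to logarithmic factors, for all subset sizes, all posteriors and every bound $L\le 1/4$ on the optimal risk. For classes of dimension $d$ and pooled posterior $\bar\pi\le 1/2$, it is the root $\varepsilon$, capped at one, of
$$\sum_{i=1}^m \frac{n_i\,\varepsilon^2(\pi_i-\bar\pi)^2}{L+\varepsilon(\pi_i+\bar\pi)}=d .$$
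One learner attains this rate knowing only the order of the posteriors, and without knowing $L$. For proper learners and regular posteriors we also determine the logarithm. Finally, postPU itself can need polynomially more data, even with exact posteriors and the non-negative correction.

## 1 INTRODUCTION

PU learning builds a binary classifier without verified negative examples. In applications such as fault detection, the available evidence often does no more than sort the data into groups that are more or less likely to be positive. The paper *Positive and Unlabeled Learning Incorporating Additional Posterior Probabilities* (Anonymous), called the postPU paper below, models these groups as $m$ subsets with their own class posteriors. Its Theorem 3 shows that class-balanced weights protect the population minimizer from errors in the posteriors. Its Theorem 4 bounds the estimation error by $\mathcal O(m/\sqrt{\min_i n_i})$ when the posteriors are exact.

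The immunity of the balanced risk to contamination goes back to du Plessis et al. (2013) and Menon et al. (2015). For known posteriors, Lu et al. (2019; 2021) and Scott & Zhang (2020) prove bounds of inverse square root order. The last of these is the closest to ours: it pairs the subsets and weights each pair by its size and its squared posterior gap. Xie et al. (2023) use only the order of the posteriors and obtain inverse square root bounds for the AUC. Faster rates are known for realizable PU learning (Liu et al., 2002), bounded label noise (Massart & Nédélec, 2006) and imbalanced data with clean labels (Aghbalou et al., 2023). Diochnos et al. (2026) treat a rare class under unknown symmetric noise, with a target in the model.

However, these results leave open how much information $m$ subsets carry when the best classifier is good but imperfect. Consider two subsets of size $n$ with small posteriors $p$ and $2p$. The weighted-risk bounds have order $\sqrt{d/(np^2)}$ and are vacuous until $n$ reaches $d/p^2$. We show that the true rate is $\sqrt{Ld/(np^2)}+d/(np)$ up to logarithms. A better analysis of postPU cannot give this rate, because postPU does not attain it.

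We therefore use weighted sums as tests of candidate models, and select the most favorable model that passes. Our contributions are the following.

**Small-loss bound without posterior values**: We introduce a learner, *optPU*, that needs either one correctly oriented class-balanced weighting or the order of the posteriors. For classes of finite pseudo-dimension, its bound recovers the rate of the postPU theorem and improves as the optimal risk decreases (Theorems 1 and 2).

**Matching lower bounds**: No learner does better by more than logarithmic factors, even if it knows the posteriors (Theorem 3). For proper learners and regular posteriors, the bound is sharp up to constants (Theorem 4).

**Limits of class-balanced weighting**: We separate optPU from postPU by a polynomial factor in sample size, using only two classifiers (Proposition 1).

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

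Let $P_+$ and $P_-$ be the class-conditional distributions. All samples are independent, and subset $i$ consists of $n_i$ draws $x_{i,j}$ from
$$Q_i=\pi_iP_++(1-\pi_i)P_- .$$
The $\pi_i$ are not all equal. Put $N=\sum_i n_i$, $\bar\pi=\sum_i n_i\pi_i/N$ and $\pi_{\max}=\max_i\pi_i$.

As in the postPU paper, the loss takes values in $[0,1]$ and is symmetric: $l(z,y^+)+l(z,y^-)=1$. We identify a classifier $g$ with the function $x\mapsto l(g(x),y^-)$. For the zero-one loss, this is the indicator of a positive prediction. Writing $Pf=\mathbb E_Pf$ and $\Delta f=P_+f-P_-f$, the balanced risk is
$$\mathcal R(g)=\tfrac12\left[P_+(1-g)+P_-g\right]=\tfrac12(1-\Delta g).$$

The class $\mathcal G$ of these functions has pseudo-dimension at most $d\ge1$. For the zero-one loss this is the VC dimension. We assume that a minimizer $g^*\in\mathcal G$ exists and that $\mathcal G$ is pointwise measurable. The letter $C$ denotes absolute constants that may change from line to line.

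For $a,b\in\mathbb R^m$ let $\langle a,b\rangle=\sum_i n_ia_ib_i$. Operations on vectors are entrywise, and scalars stand for constant vectors. We write $Qf=(Q_if)_i$, and $\hat Qf$ for the vector of subset averages of $f$. A vector $v$ is *balanced* if $\langle v,1\rangle=0$. In that case
$$\langle v,Qf\rangle=\langle v,\pi\rangle\,\Delta f. \tag{1}$$

This identity underlies the class-balanced weighting principle. Given guesses $\hat\pi$, postPU without its non-negative correction maximizes $\langle v,\hat Qg\rangle$, where $v$ is the centered vector $\hat\pi$. With exact posteriors its weights satisfy
$$\lambda_i^+-\lambda_i^-=\frac{n_i(\pi_i-\bar\pi)}{2S},\qquad S=\sum_i n_i(\pi_i-\bar\pi)^2. \tag{2}$$

**Convention:** All bounds are stated for $\bar\pi\le1/2$. Otherwise one exchanges the class names, replacing $\pi,g,v$ by $1-\pi,1-g,-v$. The learner below is invariant under this exchange, so it need not know which class is rarer.

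## 3 OPTIMISTIC PU LEARNING FORMULATION

We consider two kinds of knowledge about the posteriors. Each specifies a set $\mathcal V$ of balanced vectors and a finite set $\mathcal W$ of test vectors.

**(G) A guess.** We are given one balanced $v\in[-1,1]^m$ with $\langle v,\pi\rangle>0$. By Eq. (1), this is the condition under which maximizing $\langle v,Qg\rangle$ minimizes the risk. Put $\mathcal V=\{v\}$ and $\mathcal W=\{v,1\}$.

**(O) The order.** We know that $\pi_1\le\dots\le\pi_m$. Let $\mathcal V$ contain all nondecreasing balanced vectors in $[-1,1]^m$. Let $\mathcal W$ contain all nondecreasing vectors with entries in the grid
$$\{0,\pm1,\pm\tfrac12,\pm\tfrac14,\dots,\pm2^{-\lceil\log_2N\rceil}\}.$$
The grid has $K_0=2\lceil\log_2N\rceil+3$ points, so $\ln|\mathcal W|\le\min\{m\ln K_0,\ K_0\ln(m+1)\}$.

In both cases $\langle v,\pi\rangle\ge0$ for every $v\in\mathcal V$. Under (O) this is Chebyshev's sum inequality.

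### 3.1 OPTIMISTIC SELECTION PRINCIPLE

Let $\mathcal F=\{g,\ 1-g,\ (g-g')_+ : g,g'\in\mathcal G\}$. For $\delta\in(0,1)$ and $r>0$ define
$$\kappa(r)=d\ln\frac{e}{\min\{r,1\}}+\ln\frac{|\mathcal W|}{\delta},\qquad D_r(w,q)=\sqrt{\kappa(r)\langle w^2,q+r\rangle+\kappa(r)^2}.$$

A *model* is a triple $(\pi',P'_+,P'_-)$ consisting of a vector in $[0,1]^m$ and two distributions. Its associated quantities are denoted by $Q'$, $\Delta'$, $\mathcal R'$ and $\bar\pi'$. It is *admissible* if
$$\begin{cases}\langle v,\pi'\rangle\ge0 & \text{for all } v\in\mathcal V,\\[2pt] |\langle w,\hat Qf-Q'f\rangle|\le C_0D_r(w,\hat Qf) & \text{for all } w\in\mathcal W,\ f\in\mathcal F,\ r>0.\end{cases} \tag{3}$$
Here $C_0$ is the absolute constant of Lemma 1.

The learner selects an admissible model with nearly the smallest optimal risk. This is the optimism principle familiar from bandit problems (Lai & Robbins, 1985). It helps because a model with small risk must explain how often a region occurs in every subset, whereas one balanced sum records only the trend across subsets.

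### 3.2 EFFECTIVE TRAINING SET SIZE

The postPU paper summarizes the data by one effective size, which is of order $S$. Small-loss rates require a function of a scale $t\ge0$:
$$N_{\rm eff}(t)=\sum_{i=1}^m\frac{n_i(\pi_i-\bar\pi)^2}{t+\pi_i+\bar\pi}.$$
At $t=1$ it is of order $S$. At $t=0$ it is of order $\sum_i n_i(\sqrt{\pi_i}-\sqrt{\bar\pi})^2$, which can be larger by a factor of order $1/\bar\pi$. Define
$$J_L(\varepsilon)=\varepsilon N_{\rm eff}(L/\varepsilon),\qquad \varepsilon_L(k)=\max\{\varepsilon\in(0,1]:J_L(\varepsilon)\le k\}. \tag{4}$$
This is a Hellinger-type modulus in the spirit of Donoho & Liu (1991). The function $J_L$ is continuous and tends to $0$ at $0$, and $J_L(\varepsilon)/\varepsilon$ is nondecreasing.

## 4 IMPLEMENTATION

Algorithm 1 specifies the learner. Like the exact empirical minimizer in the postPU theorem, it is a statistical estimator, and we make no claim about its running time.

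---

**Algorithm 1** optPU

**Require:** Samples $x_{i,j}$; class $\mathcal G$ and its dimension bound $d$; confidence $\delta$; knowledge (G) or (O).

**Ensure:** A classifier $\hat g\in\mathcal G$.

1. Form the set of admissible models by Eq. (3).
2. Call $(\pi',P'_+,P'_-,g)$ a candidate if the model is admissible and $g$ minimizes $\mathcal R'$ over $\mathcal G$.
3. Choose a candidate whose value $\mathcal R'(g)$ is within $1/N$ of the infimum over all candidates.
4. Return its classifier. If there is no candidate, return any member of $\mathcal G$.

---

## 5 THEORETICAL ANALYSIS

Throughout, $\varepsilon=\mathcal R(\hat g)-\mathcal R(g^*)$ is the excess risk of optPU. The upper bounds concern the nontrivial case $\varepsilon>0$.

**Theorem 1.** *Assume (G) or (O). With probability at least $1-\delta$, for all $v\in\mathcal V$ and all $L\ge\mathcal R(g^*)$,*
$$\varepsilon\langle v,\pi\rangle\le C\left(\sqrt{\kappa\,\langle v^2,\ L+\varepsilon(\pi+\bar\pi)\rangle}+\kappa\right),\qquad \kappa=\kappa(L+\varepsilon\bar\pi). \tag{5}$$

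The usual localization argument for a weighted empirical risk has variance factor $L+\varepsilon$. In Eq. (5), the term $\varepsilon$ is multiplied by the frequency of the rare class. Under (O) the bound holds for all monotone balanced weights at once, so we may choose the best weights in hindsight.

**Theorem 2.** *Assume (O). With probability at least $1-\delta$, for all $L\ge\mathcal R(g^*)$,*
$$J_L(\varepsilon)\le C\kappa(L+\varepsilon\bar\pi). \tag{6}$$
*Consequently, with $\bar\kappa=\kappa(L+d/N)$,*
$$\varepsilon\le C\,\varepsilon_L(\bar\kappa)\le C'\left(\sqrt{\frac{L\bar\kappa}{S}}+\frac{\pi_{\max}\bar\kappa}{S}\right). \tag{7}$$
*If $\mathcal R(g^*)=0$, then $\varepsilon\le C\kappa(d/N)/N_{\rm eff}(0)$.*

The lower bounds use the zero-one loss. They hold for every fixed choice of sizes and posteriors, and for randomized learners that know $\pi$ and $L$.

**Theorem 3.** *Let $d\ge2$ and $0\le L\le1/4$. Suppose there is an infinite set $Z$ such that every $d$-element subset of $Z$ equals $\{z\in Z:g(z)=1\}$ for some $g\in\mathcal G$. For every learner, even one whose output lies outside $\mathcal G$, there are $P_+,P_-$ with $\mathcal R(g^*)\le L$ under which its excess risk is at least $\varepsilon_L(d)/2048$ with probability at least $1/7$.*

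The hypothesis holds for indicators of $d$-point sets, which have VC dimension $d$, and for unions of $d$ intervals, which have VC dimension $2d$. Since $\varepsilon_L(\bar\kappa)\le(\bar\kappa/d)\,\varepsilon_L(d)$, Theorems 2 and 3 identify $\varepsilon_L(d)$ as the worst-case rate over classes of dimension $d$, up to logarithmic factors. In particular, knowing the values of the posteriors saves at most logarithmic factors over knowing their order.

We can also determine the logarithm in an important case. For $\Gamma\ge2$, call the posteriors *$\Gamma$-regular* if $\pi_{\max}\le\min\{\Gamma\bar\pi,\ 1-1/\Gamma\}$. This allows an arbitrarily rare positive class and arbitrarily small gaps between posteriors. Let $\varepsilon_L^\circ$ be the largest $\eta\in(0,1]$ with
$$J_L(\eta)\le d\ln\frac{e}{L+\eta\bar\pi}.$$

**Theorem 4.** *Let the posteriors be $\Gamma$-regular, $d\ge1$ and $0\le L\le1/32$.*

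*(a) There is a class $\mathcal G$ of VC dimension at most $d$ such that every learner with output in $\mathcal G$ has excess risk at least $\varepsilon_L^\circ/(256\Gamma^2)$ with probability at least $1/3$, for some $P_+,P_-$ with $\mathcal R(g^*)\le L$.*

*(b) Let $\mathcal G$ have dimension at most $d$ and let $\mathcal R(g^*)\le L$. Assume either (O), or (G) with $v=(\pi-\bar\pi)/\pi_{\max}$. With probability at least $1-\delta$, optPU satisfies*
$$\varepsilon\le C\Gamma\left(1+\frac{\ln(|\mathcal W|/\delta)}{d}\right)\varepsilon_L^\circ .$$

Under (G) we have $|\mathcal W|=2$. Thus, for fixed $\Gamma$ and $\delta<1/3$, the proper minimax rate is $\varepsilon_L^\circ$ up to constants. The order alone attains it once $d\ge\ln|\mathcal W|$.

For clean labels, Hanneke et al. (2024) showed that proper learners must pay a logarithm of $1/L$, and Mathiasen et al. (2026) gave an optimal learner that avoids it. The proofs of Theorems 1–4 are in supplementary materials B and C.

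## 6 COMPARISONS

### 6.1 COMPARISON WITH THE POSTPU BOUND

Insert the distribution-free estimate of order $\sqrt{d/n_i}$ for the Rademacher complexities in the postPU theorem, and take absolute values of the weights, as negative weights require. By Eq. (2), the resulting bound is of order at least $\sqrt{(d+\ln(1/\delta))/S}$.

Theorem 1 with $v=\pi-\bar\pi$ and $L=1$ already gives $\varepsilon\le C\sqrt{(d+\ln(2/\delta))/S}$. For small $L$, Theorem 2 improves both the exponent of the sample size and the effective size itself.

The two extreme rates cannot be combined into the natural formula $\sqrt{Ld/S}+d/N_{\rm eff}(0)$. To see this, fix $d$ and take posteriors $(p,2p,1)$, sizes $(p^{-3},p^{-3},p^{-3/2})$ and $L=p^2$, with $p\to0$. Then
$$N_{\rm eff}(t)\asymp \frac{p^{-1}}{t+p}+\frac{p^{-3/2}}{t+1}.$$
The natural formula gives $p^{7/4}$, while the lower bound of Theorem 3 has order $p^{3/2}$.

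### 6.2 SUBOPTIMALITY OF CLASS-BALANCED WEIGHTING

**Proposition 1.** *Take two subsets of size $n$ with posteriors $p$ and $2p$, where $p=n^{-2/3}$. There are a class $\{g_0,g_1\}$ and distributions with $\mathcal R(g_0)=0$ and $\mathcal R(g_1)>1/2$ such that, as $n\to\infty$:*

*(a) the minimizer of the postPU empirical risk with exact posteriors is $g_1$ with probability at least $1/4-o(1)$, with or without the non-negative correction of Kiryo et al. (2017);*

*(b) optPU under (O), with $\delta=1/n$, returns $g_0$ with probability at least $1-1/n$ for all large $n$.*

In this example postPU still fails with $p^{-3/2}$ samples per subset. By Theorem 2, order $p^{-1}\ln(1/p)$ samples suffice for optPU at any fixed confidence. The proof is in supplementary material D.

## 7 CONCLUSIONS

The function $N_{\rm eff}$ governs the excess balanced risk of posterior-based PU learning from the realizable to the agnostic regime. The order of the posteriors is enough to attain the resulting rate up to logarithms, while minimizing the class-balanced risk can be polynomially worse.

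Our bounds assume finite pseudo-dimension, whereas the postPU bound is stated for general Rademacher complexities. We have not determined the exact logarithm for improper learners or for irregular posteriors. An efficient implementation also remains open.

## REFERENCES

Aghbalou, A., Portier, F., and Sabourin, A. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

Anonymous. Positive and unlabeled learning incorporating additional posterior probabilities. Manuscript.

Diochnos, D. I., Lin, K.-H. S., and Yu, T.-H. Binary imbalanced classification under random classification noise. arXiv:2612.39080, 2026.

Donoho, D. L. and Liu, R. C. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

du Plessis, M. C., Niu, G., and Sugiyama, M. Clustering unclustered data: unsupervised binary labeling of two datasets having different class balances. arXiv:1305.0103, 2013.

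Giné, E. and Koltchinskii, V. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 2006.

Hanneke, S., Larsen, K. G., and Zhivotovskiy, N. Revisiting agnostic PAC learning. arXiv:2407.19777, 2024.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Kiryo, R., Niu, G., du Plessis, M. C., and Sugiyama, M. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Liu, B., Lee, W. S., Yu, P. S., and Li, X. Partially supervised classification of text documents. *ICML*, 2002.

Lu, N., Niu, G., Menon, A. K., and Sugiyama, M. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.

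Lu, N., Lei, S., Niu, G., Sato, I., and Sugiyama, M. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*, 2021.

Massart, P. About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability*, 2000.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

Menon, A. K., van Rooyen, B., Ong, C. S., and Williamson, R. C. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

Scott, C. and Zhang, J. Learning from label proportions: a mutual contamination framework. *NeurIPS*, 2020.

Xie, Z., Liu, Y., and Li, M. AUC optimization from multiple unlabeled datasets. arXiv:2305.15776, 2023.

# SUPPLEMENTARY MATERIALS

## A UNIFORM DEVIATION BOUNDS

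Besides symmetrization, contraction and Dudley's entropy integral, we use two published results.

**Covering (Haussler, 1995).** A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has $L_1(\nu)$ covering number at most $e(d+1)(2e/u)^d$ at radius $u\in(0,1]$, for every probability measure $\nu$. Hence the logarithm of the $L_2(\nu)$ covering number of $\mathcal F$ is at most $Cd\ln(e/u)$.

**Concentration (Talagrand's inequality; Massart, 2000).** Let $\xi_j$ be independent, not necessarily identically distributed, and let $\mathcal H$ be a countable class of functions bounded by $1$ in absolute value. Put $Z=\sup_h|\sum_j(h(\xi_j)-\mathbb Eh(\xi_j))|$ and $\sigma^2=\sup_h\sum_j\mathrm{Var}\,h(\xi_j)$. For $z>0$, with probability at least $1-e^{-z}$,
$$Z\le2\mathbb EZ+C(\sigma\sqrt z+z).$$

Lemma 1 is a weighted version of standard ratio-type inequalities (Giné & Koltchinskii, 2006).

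**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, for all $w\in\mathcal W$, $f\in\mathcal F$ and $r>0$,*
$$|\langle w,\hat Qf-Qf\rangle|\le C_0D_r(w,\hat Qf)\le CD_r(w,Qf).$$

*Proof.* Fix $w\ne0$ and put $\Omega=\langle w^2,1\rangle$. For $r=2^{-k}$ with $k\ge0$, let $\mathcal F_r=\{f\in\mathcal F:\langle w^2,Qf\rangle\le r\Omega\}$. This class contains $0$. With independent random signs $\sigma_{i,j}$, define
$$Z_r=\sup_{\mathcal F_r}|\langle w,\hat Qf-Qf\rangle|,\qquad Z_r'=\sup_{\mathcal F_r}|\langle w^2,\hat Qf-Qf\rangle|,$$
$$\rho=\mathbb E\sup_{\mathcal F_r}\Big|\sum_{i,j}\sigma_{i,j}w_if(x_{i,j})\Big|.$$
Symmetrization and contraction, with $|w_i|\le1$, give $\mathbb EZ_r\le2\rho$ and $\mathbb EZ'_r\le2\rho$.

The measure $\nu=\Omega^{-1}\sum_{i,j}w_i^2\delta_{x_{i,j}}$ is a probability measure. Every $f\in\mathcal F_r$ satisfies $\nu f^2\le\nu f\le\hat r:=\min\{1,r+Z_r'/\Omega\}$. Given the sample, Dudley's integral bounds the expectation over the signs by
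$$C\sqrt\Omega\int_0^{\sqrt{\hat r}}\sqrt{d\ln(e/u)}\,du\le C\sqrt{(r\Omega+Z_r')\,d\ln(e/r)}.$$
Jensen's inequality gives $\rho\le C\sqrt{(r\Omega+2\rho)\kappa(r)}$. Therefore $\rho\le C(\sqrt{r\Omega\kappa(r)}+\kappa(r))$.

Apply the concentration inequality to $Z_r$ and $Z_r'$, with $\sigma^2\le r\Omega$ and $z=\ln(2^{k+2}|\mathcal W|/\delta)\le C\kappa(r)$. By a union bound, with probability at least $1-\delta$, for all $w$ and $k$,
$$\max\{Z_r,Z_r'\}\le C\big(\sqrt{r\Omega\kappa(r)}+\kappa(r)\big).$$

Now take any $f\in\mathcal F$ and $r>0$. Let $r'$ be the smallest number $2^{-k}$ that is at least $\min\{1,r+\langle w^2,Qf\rangle/\Omega\}$. Then $f\in\mathcal F_{r'}$, $r'\Omega\le2\langle w^2,Qf+r\rangle$ and $\kappa(r')\le\kappa(r)$. Thus
$$\max\big\{|\langle w,\hat Qf-Qf\rangle|,\ |\langle w^2,\hat Qf-Qf\rangle|\big\}\le CD_r(w,Qf).$$

Put $X=\langle w^2,Qf+r\rangle+\kappa(r)$, and define $\hat X$ in the same way using $\hat Q$. We have $|X-\hat X|\le C\sqrt{\kappa(r)X}$ and $\kappa(r)\le\min\{X,\hat X\}$. Hence $\hat X\le CX$ and $X\le\hat X+C\sqrt{X\hat X}$, which gives $X\le C\hat X$. So $D_r(w,Qf)$ and $D_r(w,\hat Qf)$ are within absolute constant factors of each other. $\square$

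**Lemma 2.** *On the event of Lemma 1, the true model is admissible. Moreover, every admissible model satisfies, for all $w\in\mathcal V\cup\{1\}$, $f\in\mathcal F$ and $r>0$,*
$$|\langle w,Qf-Q'f\rangle|\le CD_r(w,Qf).$$

*Proof.* The first claim is immediate. For $w\in\mathcal W$, the second follows from Eq. (3), Lemma 1 and the triangle inequality. It remains to treat $w\in\mathcal V$ under (O).

Let $U$ be uniform on $[0,1)$. If $w_i\in[a,a')$ for consecutive grid points $a<a'$, round it to $a'$ when $w_i-a>U(a'-a)$, and to $a$ otherwise. Leave entries equal to $1$ unchanged. The same $U$ is used for all entries, so the rounded vector $w^U$ is nondecreasing and belongs to $\mathcal W$.

We have $\mathbb Ew^U=w$ and $|w_i^U|\le2|w_i|+1/N$. Consequently, for $r\le1$,
$$\langle(w^U)^2,Qf+r\rangle\le8\langle w^2,Qf+r\rangle+4/N .$$
Since $\kappa(r)\ge1$, this gives $D_r(w^U,Qf)\le CD_r(w,Qf)$. Apply the bound to $w^U$ and average over $U$. For $r>1$, use $D_1\le D_r$. $\square$

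## B PROOF OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 1

Work on the event of Lemma 1, and let primes refer to the selected model. Fix $v\in\mathcal V$ and $L\ge\mathcal R(g^*)$. Put
$$r=L+\varepsilon\bar\pi,\qquad \kappa=\kappa(r),\qquad T=\langle v,\pi\rangle,\qquad T'=\langle v,\pi'\rangle\ge0,$$
$$V=\langle v^2,r+\varepsilon\pi\rangle,\qquad \Phi=\sqrt{\kappa V}+\kappa .$$
Suppose that $\varepsilon T>M\Phi$ for a large absolute constant $M$. We show that $\varepsilon T\le C\Phi$ with $C$ independent of $M$. This is a contradiction for $M>C$, and the theorem follows.

Since $T\le N\bar\pi$, the supposition gives
$$\kappa/N\le\varepsilon\bar\pi/M. \tag{8}$$
In particular $\ell:=L+1/N\le r$. The true model together with $g^*$ is a candidate in Algorithm 1, so
$$\mathcal R'(\hat g)\le\ell,\qquad \mathcal R'(\hat g)\le\mathcal R'(g^*).$$

Let $A=(g^*-\hat g)_+$ and $B=(\hat g-g^*)_+$. Then
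$$\Delta A-\Delta B=2\varepsilon,\qquad \Delta'A-\Delta'B\le0. \tag{9}$$
Because $A\le\min\{g^*,1-\hat g\}$ and $B\le\min\{\hat g,1-g^*\}$,
$$P_-A,\ P_+B\le2L,\qquad P'_+A,\ P'_-B\le2\ell. \tag{10}$$

Write $\bar Qf=P_-f+\bar\pi\Delta f$ for the pooled mean, and define $\bar Q'f$ in the same way. Lemma 2 with $w=v$ and with $w=1$ gives, for every $f\in\mathcal F$,
$$|T\Delta f-T'\Delta'f|\le C\Big(\sqrt{\kappa\langle v^2,Qf+r\rangle}+\kappa\Big), \tag{11}$$
$$|\bar Qf-\bar Q'f|\le C\Big(\sqrt{\kappa(\bar Qf+r)/N}+\kappa/N\Big). \tag{12}$$

**Case 1: $\varepsilon\le32\ell$.** Both $P_+A$ and $P_-B$ are at most $2\mathcal R(\hat g)\le2(L+\varepsilon)\le66r$. With Eq. (10), every entry of $QA$ and $QB$ is at most $66r$. Eqs. (9) and (11) give
$$2\varepsilon T\le T'(\Delta'A-\Delta'B)+C\Phi\le C\Phi .$$

In the remaining cases $\ell<\varepsilon/32\le1/32$, and hence $r\le\varepsilon$. By Eq. (9), at least one of $P_+A$ and $P_-B$ is at least $\varepsilon$.

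**Case 2: $\varepsilon>32\ell$ and $x:=P_+A\ge\varepsilon$.** We have $\Delta'\hat g\ge1-2\ell\ge1/2$ and $\Delta\hat g\le1$. Eq. (11) for $\hat g$ therefore gives
$$T'\le2T+C\Big(\sqrt{\kappa\langle v^2,1\rangle}+\kappa\Big).$$
Since $\ell^2\langle v^2,1\rangle\le V$, it follows that $\ell T'\le2\ell T+C\Phi$.

Next, $QA+r\le x\pi+3r\le3(x/\varepsilon)(r+\varepsilon\pi)$. Eqs. (10) and (11) for $A$ give
$$(x-2\ell)T\le2\ell T'+C(x/\varepsilon)\Phi\le4\ell T+C(x/\varepsilon)\Phi .$$
As $x-6\ell\ge x/2$, we obtain $\varepsilon T\le C\Phi$.

**Case 3: $\varepsilon>32\ell$ and $y:=P_-B\ge\varepsilon$.** The selected model must attribute most of the mass of $B$ to positives. We show that this forces an upward trend of $B$ across the subsets, which the true distribution does not have.

Put $s=\bar\pi+L\le1$. Then $\varepsilon s\le r\le\min\{s,y\}$, and Eq. (8) gives $\kappa/N\le\min\{s,y\}/M$. For large $M$ we obtain three estimates.

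First, $y/2\le\bar QB\le y$, so Eq. (12) gives $\bar Q'B\ge3y/8$. Since $P'_-B\le2\ell\le y/16$,
$$\bar\pi'\Delta'B\ge y/4 .$$

Second, $\bar Qg^*\le\bar\pi+2L\le2s$, so Eq. (12) gives
$$\bar\pi'\Delta'g^*\le\bar Q'g^*\le3s .$$

Third, $Qg^*+r\le\pi+3r\le3(r+\varepsilon\pi)/\varepsilon$. Eq. (11) and $\Phi/\varepsilon<T/M$ give
$$T'\Delta'g^*\ge(1-2L)T-C\Phi/\varepsilon\ge T/2 .$$

The first and third estimates show that $\bar\pi'$, $\Delta'B$, $T'$ and $\Delta'g^*$ are positive. Combining all three,
$$T'\Delta'B=\frac{(\bar\pi'\Delta'B)(T'\Delta'g^*)}{\bar\pi'\Delta'g^*}\ge\frac{yT}{24s}.$$
On the other hand, $\Delta B\le0$, $QB+r\le2y$ and $\langle v^2,1\rangle\le V/r\le V/(\varepsilon s)$. Eq. (11) for $B$ yields
$$\frac{yT}{24s}\le C\left(\sqrt{\frac{\kappa yV}{\varepsilon s}}+\kappa\right).$$
Multiply by $24\varepsilon s/y$ and use $\varepsilon s/y\le1$ to obtain $\varepsilon T\le C\Phi$. $\square$

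### B.2 PROOF OF THEOREM 2

Put $t=L/\varepsilon$ and $a=t+\pi+\bar\pi$, and define
$$c=\frac{\langle1/a,\pi\rangle}{\langle1/a,1\rangle},\qquad v=\frac{\pi-c}{a}.$$
The vector $v$ is balanced. Since $1/a_i$ decreases with $\pi_i$, Chebyshev's sum inequality gives $0\le c\le\bar\pi$. Hence $|v_i|\le1$ and $v_i$ increases with $\pi_i$, so $v\in\mathcal V$. Its dependence on $\varepsilon$ is harmless, because Theorem 1 holds for all of $\mathcal V$ on one event.

For this vector,
$$T:=\langle v,\pi\rangle=\langle v,\pi-c\rangle=\langle v^2,a\rangle .$$
Eq. (5) becomes $\varepsilon T\le C(\sqrt{\kappa\varepsilon T}+\kappa)$, so $\varepsilon T\le C\kappa$.

By the Cauchy–Schwarz inequality, $N^2(\bar\pi-c)^2=\langle v,a\rangle^2\le TN(t+2\bar\pi)$. Also $\langle1/a,1\rangle\le N/(t+\bar\pi)$. Expanding the square and using $\langle v,1\rangle=0$,
$$N_{\rm eff}(t)=T+(\bar\pi-c)^2\langle1/a,1\rangle\le3T .$$
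This proves Eq. (6).

If $\varepsilon\bar\pi\ge d/N$, then $\kappa(L+\varepsilon\bar\pi)\le\bar\kappa$. Otherwise $J_L(\varepsilon)\le2N\bar\pi\varepsilon\le2d$. In both cases $J_L(\varepsilon)\le C\bar\kappa$. If $\varepsilon>\varepsilon_L(\bar\kappa)$, then $J_L(\varepsilon_L(\bar\kappa))=\bar\kappa$, and monotonicity of $J_L(\eta)/\eta$ gives
$$\varepsilon/\varepsilon_L(\bar\kappa)\le J_L(\varepsilon)/\bar\kappa\le C .$$
The second inequality of Eq. (7) follows from $J_L(\eta)\ge\eta^2S/(L+2\eta\pi_{\max})$. The last claim follows from $J_0(\eta)=\eta N_{\rm eff}(0)$. $\square$

### B.3 PROOF OF THEOREM 4(b)

Under (G) with $v=(\pi-\bar\pi)/\pi_{\max}$, Eq. (5) gives
$$\varepsilon S\le C\Big(\sqrt{\kappa S(L+2\varepsilon\pi_{\max})}+\kappa\pi_{\max}\Big).$$
Hence $\varepsilon^2S\le C\kappa\,(L+\varepsilon\pi_{\max})$. By regularity,
$$J_L(\varepsilon)\le\frac{\varepsilon^2S}{L+\varepsilon\bar\pi}\le C\Gamma\kappa,\qquad \kappa=\kappa(L+\varepsilon\bar\pi).$$
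Under (O), the bound $J_L(\varepsilon)\le C\Gamma\kappa$ follows from Eq. (6).

If $\varepsilon>\varepsilon_L^\circ$, then $J_L(\varepsilon_L^\circ)=d\ln(e/(L+\varepsilon_L^\circ\bar\pi))\ge d$, and $\kappa\le J_L(\varepsilon_L^\circ)+\ln(|\mathcal W|/\delta)$. The claim follows from $\varepsilon/\varepsilon_L^\circ\le J_L(\varepsilon)/J_L(\varepsilon_L^\circ)$. $\square$

## C PROOF OF THE LOWER BOUNDS

The arguments follow the methods of Assouad and Fano. Massart & Nédélec (2006) used sparse sets to force a logarithm under bounded noise. Here the perturbation is chosen to be invisible in the pooled distribution.

Take two anchor points $z_+,z_-$ and $k$ disjoint blocks of $K$ points each. A parameter $\theta=(\theta_1,\dots,\theta_k)$ marks one point in each block. Given $a,b\ge0$ and $\eta>0$, assign the following masses.

| | $P_+$ | $P_-$ |
|---|---|---|
| marked point | $(a+(1-\bar\pi)\eta)/k$ | $b/k$ |
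| unmarked point | $a/k$ | $(b+\bar\pi\eta)/k$ |

The remaining mass of $P_+$ goes to $z_+$, and that of $P_-$ goes to $z_-$. Let $g_\theta$ be positive at $z_+$ and at the marked points, and negative at the other points.

Write $q_i^1/k$ and $q_i^0/k$ for the $Q_i$-masses of a marked and an unmarked point. Then
$$q_i^1-q_i^0=\eta(\pi_i-\bar\pi), \tag{13}$$
$$q_i^1+q_i^0=2\pi_ia+2(1-\pi_i)b+\eta\left[\pi_i(1-\bar\pi)+(1-\pi_i)\bar\pi\right]. \tag{14}$$
Since $\bar\pi\le1/2$, the bracket is at least $\max\{\bar\pi,\pi_i/2\}\ge(\pi_i+\bar\pi)/3$.

### C.1 PROOF OF THEOREM 3

Choose all points in $Z$. Put $k=d-1$ and $\eta=\varepsilon_L(d)/64$, so that $J_L(\eta)\le d/64\le k/32$. Choose the other parameters as follows.

- If $\eta\le2L$, take $K=2$, $a=L/2$ and $b=a+(1/2-\bar\pi)\eta$.
- If $\eta>2L$, take $a=0$, $b=L/2$ and $K=1+\lceil\eta/(b+\bar\pi\eta)\rceil$.

Under each class, the blocks have total mass at most $L+\eta$ in the first case and $3\eta$ in the second. So the distributions are valid. In both cases the following hold.

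1. A marked point has $P_+-P_-\ge\eta/(4k)$. An unmarked point has $P_--P_+\ge\eta/(4k(K-1))$.
2. Consequently $g_\theta$ is a Bayes classifier. It agrees with a member of $\mathcal G$ on the support, and its risk is $(b+(K-1)a)/2\le L$.
3. By Eq. (14), $q_i^1+q_i^0\ge L$; in the second case this uses $\eta(1-\bar\pi)\ge L$. Combining with the bound on the bracket, $q_i^1+q_i^0\ge(L+\eta(\pi_i+\bar\pi))/4$.

Suppose $\theta$ and $\theta'$ differ in one block. The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ is subadditive over independent samples. By Eq. (13) and property 3, its value for the two laws of the data is at most
$$\frac2k\sum_in_i\frac{(q_i^1-q_i^0)^2}{q_i^1+q_i^0}\le\frac{8J_L(\eta)}{k}\le\frac14 .$$
Their total variation distance is therefore at most $1/2$.

For the learner's output $h$, with values in $[0,1]$, define
$$Y=\frac1k\sum_{j=1}^k\Big[1-h(\theta_j)+\frac1{K-1}\sum_{z\in\text{block }j,\ z\ne\theta_j}h(z)\Big]\in[0,2].$$
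By property 1, the excess risk is at least $\eta Y/8$.

Draw $\theta$ uniformly and fix all its coordinates except the $j$th. Write $\mathbb E_z$ for expectation given $\theta_j=z$. The mean of the $j$th bracket equals the average, over ordered pairs $z\ne z'$ in that block, of
$$1-\mathbb E_zh(z)+\mathbb E_{z'}h(z).$$
Each term is at least $1/2$ by the total variation bound. Thus $\mathbb EY\ge1/2$, which implies $\Pr(Y\ge1/4)\ge1/7$. For some fixed $\theta$, the excess risk is then at least $\eta/32=\varepsilon_L(d)/2048$ with probability at least $1/7$. $\square$

### C.2 PROOF OF THEOREM 4(a)

Take $k=d$, $\eta=\varepsilon_L^\circ/(32\Gamma^2)$, $a=0$ and $b=L$. Put $u=L+\eta\bar\pi\le1/16$ and $K=\lfloor1/u\rfloor\ge16$. The distributions are valid because $Ku\le1$ and $\eta\le1$.

Let $\mathcal G=\{g_\theta\}$. A shattered set contains no anchor and at most one point per block, so the VC dimension is at most $d$. Under $\theta$, the classifier $g_\theta$ has risk $L/2$. The risk of $g_{\theta'}$ is larger by $\eta Y/2$, where $Y$ is the fraction of blocks in which $\theta'$ differs from $\theta$.

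Fix all coordinates except the $j$th. Define a reference law by spreading the mass of block $j$ uniformly over that block, in every subset. Each of its points then has mass $\bar q_i/d$, where
$$\bar q_i=\frac{q_i^1+(K-1)q_i^0}{K}\ge\frac{K-1}{K}\,q_i^0 .$$
The chi-squared divergence of $Q_i$ from this reference is
$$\frac{K-1}{K}\cdot\frac{(q_i^1-q_i^0)^2}{d\,\bar q_i}\le\frac{\eta^2(\pi_i-\bar\pi)^2}{d\,q_i^0}.$$

Regularity gives $q_i^0=(1-\pi_i)u\ge u/\Gamma$ and $J_L(\eta)\ge\eta^2S/(2\Gamma u)$. Moreover,
$$J_L(\eta)\le \frac{J_L(\varepsilon_L^\circ)}{32\Gamma^2}\le \frac{d\ln(e/u)}{32\Gamma^2}.$$
Kullback–Leibler divergence is additive and is bounded by chi-squared divergence. So the divergence of the whole sample from the reference is at most
$$\frac{\Gamma\eta^2S}{du}\le\frac{2\Gamma^2J_L(\eta)}{d}\le\frac{\ln(e/u)}{16}\le\frac{\ln K}{4}.$$

By Fano's inequality, a uniformly drawn $\theta_j$ is misidentified with probability at least $1-1/4-\ln2/\ln K\ge1/2$. Thus $\mathbb EY\ge1/2$, and $Y\le1$ gives $\Pr(Y\ge1/4)\ge1/3$. For some fixed $\theta$, the excess risk is at least $\eta/8=\varepsilon_L^\circ/(256\Gamma^2)$ with probability at least $1/3$. $\square$

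## D PROOF OF PROPOSITION 1

Use three points $z_0,z_1,z_2$. Let $P_+$ be the point mass at $z_0$. Let $P_-$ give mass $y=p^{1/3}$ to $z_1$ and the rest to $z_2$. Let $g_j$ be the indicator of $z_j$. Then $\mathcal R(g_0)=0$ and $\mathcal R(g_1)=(1+y)/2$.

With exact posteriors, the postPU empirical risk is $\frac12(1-\hat P_+g)+\frac12\hat P_-g$, where
$$\hat P_+=\frac{(1-p)\hat Q_2-(1-2p)\hat Q_1}{p},\qquad \hat P_-=2\hat Q_1-\hat Q_2 .$$
The corrected risk, Eq. (11) of the postPU paper, replaces each of the two terms by its positive part.

The pair $(\hat P_+g_0-1,\ \hat P_+g_1)$ is a sum of independent centered vectors with entries of size $\mathcal O(1/(np))=\mathcal O(p^{1/2})$. The standard deviations of its coordinates have orders
$$(np)^{-1/2}=p^{1/4}\qquad\text{and}\qquad\sqrt{y/(np^2)}=p^{-1/12}.$$
Their correlation is $\mathcal O(\sqrt{py})$. By the Lindeberg theorem, the standardized pair converges to two independent standard normal variables. Since $y=o(p^{1/4})$,
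$$\Pr\big(\hat P_+g_0\le1-3y,\ \hat P_+g_1\ge1\big)\to1/4 .$$

By Chebyshev's inequality, $|\hat P_-g_0|<y$ and $\hat P_-g_1\le2y$ with probability tending to one. On the intersection of these events, both versions of the empirical risk are at most $y$ at $g_1$ and exceed $y$ at $g_0$. This proves (a).

For (b), we have $N_{\rm eff}(0)=np(1/10+1/14)\ge n^{1/3}/6$. Returning $g_1$ means $\varepsilon>1/2$, so $J_0(\varepsilon)\ge n^{1/3}/12$, while $\kappa(\varepsilon\bar\pi)=\mathcal O(\ln n)$. For large $n$ this contradicts Eq. (6), which holds with probability at least $1-1/n$. $\square$
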